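\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand\Cx{\mathbb{C}}
\newcommand\prb{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\Var{\mathrm{Var}}
\newcommand\tr{\operatorname{tr}}
\newcommand\F{\mathcal{F}}

\newtheorem{prop}{Proposition}

\title{Unbiased smoothing of complex-valued graph signals, one node at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jaquard, Fanuel, Amblard, Bardenet, Barthelmé and Tremblay showed that transporting a complex signal from the roots of a random \emph{multi-type spanning forest} solves, on average, the Tikhonov smoothing problem for the magnetic Laplacian. We give a short, self-contained proof of this theorem, for arbitrary positive weights and an arbitrary unitary connection. The smoothing equation at a node is checked by summing over the ways of attaching that node to the rest of the forest, and the sum has the form $AB-AB$. No determinant, matrix-tree theorem or random walk is needed.
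\end{abstract}

\noindent\textbf{Keywords:} magnetic Laplacian, spanning forests, graph smoothing, unbiased estimators, combinatorial proofs

\section{Introduction}
\label{sect:intro}

Many signals are supported on the nodes of a graph $G=(V,E)$, and denoising them means trading fidelity to the data against regularity along the edges. We work with a finite, simple, undirected graph, with edge weights $w_{uv}=w_{vu}>0$ and node parameters $q_v>0$. The smoothed version $f_o$ of a signal $g\in\Cx^V$ is the minimizer of
\[
  \sum_{v\in V} q_v\,|f(v)-g(v)|^2+f^*Lf,
  \qquad\text{where}\qquad
  f^*Lf=\sum_{uv\in E} w_{uv}\,|f(v)-\psi_{uv}f(u)|^2 .
\]
The phase $\psi_{uv}=e^{i\theta_{uv}}$ transports a value from $u$ to its neighbour $v$, and $\psi_{vu}=\psi_{uv}^{-1}$. These phases form a \emph{unitary connection}, and the Hermitian matrix $L$ is its \emph{magnetic Laplacian} \cite{kenyon}. Put $Q=\mathrm{diag}(q_v)$ and $M=L+Q$, so that
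\begin{equation}
  \label{eq:M}
  (Mf)(v)=q_vf(v)+\sum_{u\sim v}w_{uv}\bigl(f(v)-\psi_{uv}f(u)\bigr).
\end{equation}
Since $f^*Lf\ge0$, the matrix $M$ is positive definite, and $f_o$ is the unique solution of $Mf_o=Qg$.

Solving this system can be replaced by sampling. This was done with random spanning forests for the trivial connection in \cite{pilavci}, and for general connections by Jaquard \emph{et al.} \cite{source}. The main result of \cite{source}, its Proposition~1, is that the resulting estimator is unbiased. It is proved there, and again in \cite{journal}, through the determinantal structure of the forest.

We show instead that the mean of the estimator satisfies each row of $Mf=Qg$. The strategy is borrowed from the connection-free case, where Pitman and Tang \cite[Section~2]{pitmantang} prove that a forest sum is harmonic at a node by switching the edge that leaves this node. With a connection, such a switch may close a cycle, and the two forests then have different weights. Our contribution is to notice that the coefficient needed for closing a cycle is already a term of Equation~\eqref{eq:M}, so that trees and cycles are handled by a single cancellation.

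Section~\ref{sect:forests} groups forests according to how one node is attached. Section~\ref{sect:estimators} states the theorem and its consequences for variance reduction. Section~\ref{sect:scope} extends it to $SU(2)$ connections and compares the argument with earlier ones. The entire proof of the theorem is contained in Appendices~\ref{app:decomposition} and~\ref{app:unbiased}; the complements are proved in Appendix~\ref{app:complements}.

\section{Reattaching a node in a multi-type spanning forest}
\label{sect:forests}

A rooted \emph{multi-type spanning forest} (MTSF) $\phi$ consists of a set of edges $\phi_\bullet\subseteq E$ and a set of roots $\rho(\phi)\subseteq V$. Each connected component of $(V,\phi_\bullet)$ must be either a tree with exactly one root, or a \emph{unicycle}, which has exactly one cycle and no root. We draw $\phi$ from the distribution of \cite{fanuel,source}:
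\begin{equation}
  \label{eq:law}
  \prb(\phi)\propto W(\phi)=\prod_{r\in\rho(\phi)}q_r\prod_{e\in\phi_\bullet}w_e\prod_{C}\,(2-2\cos\theta_C).
\end{equation}
Here $C$ ranges over the cycles of $\phi$, and $e^{i\theta_C}$ is the product of the phases around $C$, in either direction. The total weight is positive, because of the forest in which every node is a root. For $a$ and $b$ in the same tree, $\psi_{a\to b}$ is the product of the phases along the tree path from $a$ to $b$.

Fix a node $v$, and let $\F_v$ be the set of MTSFs in which $v$ is a root. Given $\eta\in\F_v$, call $T$ the tree rooted at $v$, and spread the value $1$ from $v$ over this tree:
\[
  h(u)=\psi_{v\to u}\ \text{ if } u\in T,\qquad h(u)=0\ \text{ otherwise.}
\]
Let $U$ consist of $v$ and of its neighbours $u$ such that $uv\notin\eta_\bullet$. Each $u\in U$ gives a forest $\eta^u$ and a coefficient $c_u$.
\begin{itemize}
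  \item For $u=v$, leave the forest as it is: $\eta^v=\eta$ and $c_v=q_v$.
  \item For $u\neq v$, obtain $\eta^u$ by removing $v$ from the set of roots and adding the edge $uv$, and set
  \[
    c_u=w_{uv}\bigl(1-\psi_{uv}h(u)\bigr).
  \]
\end{itemize}
The new edge either hangs $T$ on another component or turns $T$ into a unicycle, so $\eta^u$ is again a MTSF. We omit from the notation that $T$, $h$, $U$ and $c_u$ depend on $\eta$.

\begin{prop}
\label{prop:decomposition}
For every node $v$ and every function $F$ on MTSFs,
\[
  \sum_\phi W(\phi)F(\phi)=\sum_{\eta\in\F_v}\frac{W(\eta)}{q_v}\sum_{u\in U}c_u\,F(\eta^u).
\]
\end{prop}

Each forest appears once on the right, or twice if $v$ lies on one of its cycles. In the second case the two terms add up through $2-2\cos\theta=(1-e^{i\theta})+(1-e^{-i\theta})$, the splitting of a cycle into its two orientations that is familiar from \cite{forman,kenyon}.

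\section{Unbiased estimators for smoothing}
\label{sect:estimators}

The estimator of \cite{source} is
\[
  \tilde f_\phi(v)=
  \begin{cases}
    \psi_{r\to v}\,g(r) & \text{if $v$ lies in a tree of $\phi$ with root $r$,}\\
    0 & \text{if $v$ lies in a unicycle of $\phi$.}
  \end{cases}
\]

\begin{prop}[Main theorem of \cite{source}]
\label{prop:unbiased}
For all positive $(w_e)$ and $(q_v)$, every unitary connection and every $g\in\Cx^V$,
\[
  \E_\phi(\tilde f_\phi)=f_o=(L+Q)^{-1}Qg .
\]
\end{prop}

The reason is that reattaching $v$ changes the estimator through one number only, its value $x_u$ at $v$. The error in the $v$-th row of $Mf=Qg$ is therefore an affine function $Ax_u-B$. Equation~\eqref{eq:M} gives $A=\sum_u c_u$ and $B=\sum_u c_ux_u$, so these errors, weighted by $c_u$, sum to zero.

Two variance-reduced estimators are also considered in \cite{source}. The first is
\[
  \overline f(v)=\frac{\sum_{r\in T_v}q_r\,\psi_{r\to v}\,g(r)}{\sum_{r\in T_v}q_r}
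\]
when $v$ lies in a tree $T_v$, and $\overline f(v)=0$ on unicycles. The second, which follows \cite{variance}, is defined for $Q=qI$ by
\[
  \hat f=\overline f-\frac{2}{q+2d_m}\,\bigl(M\overline f-qg\bigr),
  \qquad d_m=\max_v\sum_{u\sim v}w_{uv}.
\]
Their properties follow from Proposition~\ref{prop:unbiased} by the standard arguments of \cite{source,variance}, which we include for completeness.

\begin{prop}
\label{prop:variance}
Both $\overline f$ and $\hat f$ have mean $f_o$. Moreover $\overline f=\E(\tilde f_\phi\mid\phi_\bullet)$, and
\[
  \Var(\overline f(v))\le\Var(\tilde f_\phi(v))\quad\text{for all } v,
  \qquad
  \sum_v\Var(\hat f(v))\le\sum_v\Var(\overline f(v)).
\]
\end{prop}

The last inequality is stated node by node in \cite[Proposition~3]{source}. The sum cannot be dropped, as Appendix~\ref{app:variance} shows on a path with five nodes. This has no bearing on the main theorem.

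\section{Scope of the argument}
\label{sect:scope}

\subsection{Signals with values in $\Cx^2$}

The conclusion of \cite{source} raises the question of higher-dimensional signals. One such case comes with the same proof. Let $g$ take values in $\Cx^2$, and let $\psi_{uv}=\psi_{vu}^{-1}\in SU(2)$. Define $M$ by Equation~\eqref{eq:M}, and compose transports in the order in which edges are crossed. In Equation~\eqref{eq:law}, give a cycle Kenyon's weight $2-\tr\psi_C$ \cite{kenyon}, where $\psi_C$ is the transport around $C$. This weight is nonnegative and depends on neither the starting point nor the direction.

\begin{prop}
\label{prop:su2}
For every $SU(2)$ connection, $\E_\phi(\tilde f_\phi)=M^{-1}Qg$.
\end{prop}

We give this as an illustration of the method and claim no priority for it. Such forests have been studied with quaternionic determinants since \cite{kenyon}.

\subsection{Discussion}

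The proof in \cite{source} writes each entry of $M^{-1}$ by Cramer's rule. The denominator is given by a matrix-tree theorem for MTSFs \cite{forman,kenyon,fanuel}. The numerator is expanded by the Cauchy--Binet formula, and the resulting products of minors are classified and evaluated as in \cite{kenyon}.

The shortest earlier route that we know, pointed out in \cite{journal}, regards the theorem as a case of a general fact: a least-squares solution is an average of solutions of square subsystems, weighted by their squared determinants \cite{bental,derezinski}. See \cite{kassellevy} for the history of this \emph{mean projection theorem}. Written out in full, this route still uses Cramer's rule and Cauchy--Binet. It also requires computing all maximal minors of the twisted incidence matrix, in order to recognize the weights of Equation~\eqref{eq:law}.

Catanzaro, Chernyak and Klein \cite[Theorem~A]{cck} prove the mean projection formula for forests of unicycles without determinants. They show that an averaged projection is self-adjoint by exchanging an arbitrary pair of edges, which calls for explicit computations on subgraphs with two independent cycles \cite[Proposition~2.7]{cck}. One can also relate the estimator to random walks, through a Feynman--Kac formula \cite{journal} and a Wilson-type sampler \cite{kasselkenyon,fanuel}. This relies on the correctness of the sampler, which assumes $\cos\theta_C\ge0$ for every cycle of $G$.

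The present proof starts from the weights in Equation~\eqref{eq:law} and never evaluates their sum. It modifies only edges at one node, and meets at most one new cycle at a time. Beyond linearity, the only fact it uses from linear algebra is that $M$ is invertible. For the trivial connection, $c_u$ vanishes whenever $uv$ closes a cycle, and the argument becomes a summed form of the edge switching in \cite{pitmantang}.

\section{Conclusion}

The MTSF estimator is unbiased because each smoothing equation is already satisfied on average over the reattachments of the corresponding node. This holds for every unitary connection, whether or not fast sampling is available, and also for $SU(2)$ connections. For other groups, the argument stops at one identifiable point: the matrix $\psi_C+\psi_C^{-1}$ need not be scalar, so the two orientations of a cycle no longer add up to a weight.

\appendix

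\section{Proof of the main theorem}
\label{app:main}

\subsection{Proof of Proposition \ref{prop:decomposition}}
\label{app:decomposition}

Fix a MTSF $\phi$. We list the pairs $(\eta,u)$ with $\eta^u=\phi$, and check that their coefficients $W(\eta)c_u/q_v$ add up to $W(\phi)$.

If $v$ is a root of $\phi$, the only pair is $(\phi,v)$, with coefficient $W(\phi)$. Otherwise, the pairs correspond to the edges $uv$ of $\phi$ whose deletion leaves $v$ in a component with neither a root nor a cycle: $\eta$ is obtained by deleting such an edge and making $v$ a root.
\begin{itemize}
  \item If $v$ is not on a cycle of $\phi$, the only such edge is the first one on the path from $v$ to the root or cycle of its component. Then $u\notin T$, so $c_u=w_{uv}$, and $W(\eta)w_{uv}/q_v=W(\phi)$.
  \item If $v$ is on a cycle $C$ of $\phi$, these edges are the two edges of $C$ at $v$. For both, $W(\eta)w_{uv}/q_v$ equals the product $W_0$ of all the factors of $W(\phi)$ other than $2-2\cos\theta_C$. The number $\psi_{uv}h(u)$ is the transport from $v$ around $C$ and back through $u$, so it is $e^{i\theta_C}$ for one edge and $e^{-i\theta_C}$ for the other. The total is $W_0(1-e^{i\theta_C})+W_0(1-e^{-i\theta_C})=W(\phi)$. \qed
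\end{itemize}

\subsection{Proof of Proposition \ref{prop:unbiased}}
\label{app:unbiased}

Fix $v\in V$ and $\eta\in\F_v$. Let $b$ be the signal equal to $\tilde f_\eta$ outside $T$ and to $0$ on $T$. For every $u\in U$,
\begin{equation}
  \label{eq:affine}
  \tilde f_{\eta^u}=b+h\,x_u,
  \qquad\text{with } x_v=g(v)\text{ and } x_u=\psi_{uv}b(u)\text{ for } u\ne v .
\end{equation}
Indeed, reattaching $v$ changes no value outside $T$, and the case $u=v$ is the definition of $\tilde f_\eta$. If $u$ lies in a tree other than $T$, its value $b(u)$ crosses the edge $uv$ and then spreads over $T$. If $u\neq v$ lies in $T$ or in a unicycle, then $T$ becomes part of a unicycle, and $x_u=0$ as required.

Now apply Equation~\eqref{eq:M} to $h$ and to $b$, using $h(v)=1$ and $b|_T=0$:
\begin{align*}
  A&:=(Mh)(v)=q_v+\sum_{u\sim v}w_{uv}\bigl(1-\psi_{uv}h(u)\bigr)=\sum_{u\in U}c_u,\\
  B&:=(Qg-Mb)(v)=q_vg(v)+\sum_{u\sim v,\ u\notin T}w_{uv}\psi_{uv}b(u)=\sum_{u\in U}c_ux_u .
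\end{align*}
In the first line, a neighbour $u\notin U$ contributes nothing, since $uv\in\eta_\bullet$ gives $h(u)=\psi_{vu}$. In the second, $c_u=w_{uv}$ for $u\notin T$, and $x_u=0$ for $u\in T\setminus\{v\}$.

Let $F(\phi)=(M\tilde f_\phi-Qg)(v)$. By Equation~\eqref{eq:affine}, $F(\eta^u)=Ax_u-B$, and so
\begin{equation}
  \label{eq:cancel}
  \sum_{u\in U}c_uF(\eta^u)=\sum_{u\in U}c_u\,(Ax_u-B)=AB-AB=0 .
\end{equation}
This holds for every $\eta\in\F_v$, so Proposition~\ref{prop:decomposition} gives $\E(F)=0$. As $v$ was arbitrary, $M\,\E(\tilde f_\phi)=Qg$, that is, $\E(\tilde f_\phi)=f_o$. \qed

\section{Proofs of the complements}
\label{app:complements}

\subsection{Proof of Proposition \ref{prop:variance}}
\label{app:variance}

Given $\phi_\bullet$, Equation~\eqref{eq:law} puts the root of a tree at its node $r$ with probability proportional to $q_r$. Hence $\overline f=\E(\tilde f_\phi\mid\phi_\bullet)$. Conditioning preserves the mean and does not increase the variance of any coordinate.

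Next, $Mf_o=qg$ gives
\[
  \hat f-f_o=R\,(\overline f-f_o),\qquad R=I-\frac{2}{q+2d_m}\,M,
\]
so $\hat f$ is unbiased. Since $0\le f^*Lf\le\sum_{uv\in E}2w_{uv}(|f(u)|^2+|f(v)|^2)\le2d_m\|f\|^2$, the Hermitian matrix $R$ has its eigenvalues in $[-1,1]$. Thus $\|\hat f-f_o\|^2\le\|\overline f-f_o\|^2$, and we take expectations. \qed

\medskip
To see that the sum over nodes is needed, take the path $1,2,3,4,5$ with unit weights and trivial connection. Let $g=(1,-1,0,0,0)$ and $q\to0$. Up to an additive constant, $\hat f(2)$ equals
\[
  Y=\frac{2\overline f(1)-q\overline f(2)+2\overline f(3)}{q+4}.
\]
If the edge $\{1,2\}$ is present, then $\overline f=0$ and $Y=0$. It is the only missing edge with probability $4q^2/(5q+O(q^2))=4q/5+O(q^2)$, and then $\overline f=(1,-\frac14,-\frac14,-\frac14,-\frac14)$ and $Y=\frac38+O(q)$. The remaining forests have total probability $O(q^2)$, and all values are bounded. Therefore
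\[
  \Var(\overline f(2))=\frac{4q}{80}+O(q^2),
  \qquad
  \Var(\hat f(2))=\frac{9q}{80}+O(q^2),
\]
and the second is the larger for small $q$.

\subsection{Proof of Proposition \ref{prop:su2}}

The matrix $M$ is still positive definite, since $f^*Lf=\sum_{uv\in E}w_{uv}\|f(v)-\psi_{uv}f(u)\|^2$. Read Section~\ref{sect:forests} and Appendix~\ref{app:main} with $h(u)$, $c_u$ and $A$ as $2\times2$ matrices, and with $b(u)$, $x_u$, $B$ and $F(\phi)$ as vectors in $\Cx^2$. Two steps need a justification.

In Appendix~\ref{app:decomposition}, the two edges of $C$ at $v$ contribute $W_0(I-\psi_C)+W_0(I-\psi_C^{-1})$. This equals $W_0(2-\tr\psi_C)I=W(\phi)I$, because $\psi+\psi^{-1}=(\tr\psi)I$ for $\psi\in SU(2)$.

In Equation~\eqref{eq:cancel}, we need $c_uAx_u=Ac_ux_u$. If $u=v$ or $u\notin T$, the matrix $c_u$ is scalar. Otherwise $x_u=0$. \qed

\end{document}
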